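# One Ranking for Every Cutoff: Nested Centers in Resistive Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A search engine commits to one ordered list, and each user decides how much of it to read. A diverse ranking should therefore be good at every cutoff. We study this requirement for centers in resistive graphs, where the cost of a set is the relevance-weighted average effective resistance from a node to the set. For every finite irreducible Markov walk, reversible or not, and all positive relevance weights, we prove that a single ranking has every prefix within an absolute constant factor of the best set of the same size. The guarantee even holds against a spectral lower bound, and the ranking can be found in expected polynomial time. Our constant, 7200, is not optimized. For a random ranking, judged in expectation at each cutoff, the best constant against the spectral bound is exactly 2. For the unweighted maximum resistance we give a ranking within $8+\varepsilon$ of optimal at every cutoff. In contrast, for mean absorption time, and for weighted averages of any power $p>1$ of resistance, every ranking can be forced to lose a polynomial factor.

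**Keywords:** graph, conductance, diversity, ranking, incremental approximation

## 1. INTRODUCTION

A short query can stand for many intents, and a good response has something close to each of them. The engine is also unsure how far the user will read. If one user stops after three results and another after thirty, the best three items need not be among the best thirty. Both users nevertheless receive the same list.

### 1.1 Prior art

GRASSHOPPER [24] and DIVRANK [21] produce diverse rankings by modifying a random walk on a similarity graph. Dubey, Chakrabarti and Bhattacharyya [9] proposed graph center diversity (GCD), which treats the response as a sparse teleport into a resistive graph. They ask whether an associative walk can support dissociative ranking decisions, and they leave inference guarantees open.

Two features of their work shape our problem. Attention decays with rank, so the output is an ordering. Also, their ablation study favors asymmetric edges, so the walk need not be reversible.

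### 1.2 Our contributions

We keep the view of a response as the support of a teleport, but our objective differs from the entropy objective of [9]. A user has intent $u$ with probability $b_u$ and reads the top $k$ items, $S_k$. Her loss is the effective resistance $R(u,S_k)$, which is a divergence between her ideal teleport and one supported on $S_k$. The cost of a set is

$$F(S)=\sum_u b_u R(u,S).$$

Every $k$-set costs at least a spectral quantity $T_k$. For an undirected graph with unit relevance weights and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\cdots$, we have $T_k=\sum_{i>k}1/\lambda_i$.

For every finite irreducible walk and every positive $b$, we prove the following.

- **One ranking suffices.** A ranking with $F(S_k)\le 7200\,T_k$ for all $k$ can be found in expected polynomial time (Theorem 2). This is our main result.
- **Randomization gives a sharp constant.** Some random ranking has $\mathbb E F(S_k)\le 2T_k$ for all $k$. Its top $K$ positions can be sampled, with factor $2+\varepsilon$, in time polynomial in the graph size plus $(K/\varepsilon)^{O(K)}$ (Theorem 1).
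- **The worst-served intent can also be handled.** A different ranking has $\max_u R(u,S_k)$ within $8+\varepsilon$ of optimal for all $k$ (Theorem 3).

As a consequence, the variables of any associative Gaussian model can be ordered so that, for every $k$, the first $k$ leave at most a constant times the variance left by the top $k$ principal components (Corollary 1).

To our knowledge, no constant-factor guarantee for all prefixes was known for these objectives, even as an existence statement for undirected graphs.

Section 3 sets up the framework and Section 4 shows its limits. Sections 5–7 construct the three rankings.

## 2. RELATED WORK

### 2.1 Greedy selection

Minimizing $F$ for one given $k$ is known as leader selection [4], as subset selection in Gaussian free fields [19], and as current flow group closeness [16]. It is NP-hard [16]. A directed version appears in [23].

Since $F$ is supermodular, the greedy ranking obtains a constant fraction of the best possible *decrease* from $F(S_1)$ [16, 23]. That guarantee does not bound the ratio of $F(S_k)$ to the optimum, which may be far smaller than $F(S_1)$. Greedy comes close to the optimum if it is allowed extra nodes [11, 19].

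### 2.2 Column selection

In the undirected case, $F$ is the trace error of a Nyström approximation to the inverse Laplacian [11]. For general kernels, $k$ columns come within a factor $k+1$ of the spectral bound, and this is tight [8].

Sampling from the determinantal process of the leading eigenvectors is studied in [2, 5, 10]. We use that distribution as a tool. Grigori and Xue [13] extend a selection in stages using conditional determinantal processes. For general kernels, the lower bound of [8] rules out a constant factor against the spectrum even at one cutoff.

### 2.3 Incremental medians and centers

In a metric space, one ordering is within a constant of optimal at every cutoff. Gonzalez [12] proved this for centers, and Mettu and Plaxton [22] for medians. Later proofs nest solutions of geometrically increasing cost [3, 6, 17], and we also build a chain of sets from large to small.

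The metric argument for medians rests on a projection step: every set $S$ contains a set of at most $k$ points with cost at most $\mathrm{cost}(S)+2\,\mathrm{OPT}_k$.

This step fails for resistance, because centers act in parallel. Take a star with $d$ leaves and unit conductances. Give the hub weight 1 and each leaf weight $d^{-2}$. The set of all leaves costs $1/d$, and so does the hub alone. Yet every single leaf costs at least 1.

We therefore need a further property of a set that makes it safe to shrink. Section 6 identifies one.

## 3. CENTERS AS TELEPORT SUPPORTS

We use the following notation.

- $V$ is a set of $N\ge2$ nodes, and $\delta_u$ is the impulse at $u$.
- $C(v,u)$ is the probability of stepping from $u$ to $v$. The walk is irreducible, with stationary distribution $\pi$.
- $L=(\mathbb I-C)\operatorname{diag}(\pi)$, and $c_{uv}=-L_{uv}$ for $u\ne v$.
- $b$ is a positive probability vector. Our approximation ratios are unchanged if $L$ or $b$ is rescaled.
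- For nonempty $S\subseteq V$, $G_S$ is the inverse of the principal submatrix of $L$ on $V\setminus S$, padded with zeros. We set $R(u,S)=G_S(u,u)$.

A *network* is an irreducible matrix with nonpositive off-diagonal entries and zero row and column sums. Up to scale, the networks are exactly the matrices $L$ above. When $L$ is symmetric, $R(u,S)$ is the usual resistance between $u$ and the grounded set $S$.

Running times count exact real arithmetic operations, with symmetric eigendecomposition treated as a polynomial-time primitive.

### 3.1 Standard facts

**Energy.** For every $\phi$, we have $\phi^\top L\phi=\frac12\sum_{u\ne v}c_{uv}(\phi_u-\phi_v)^2$.

**Maximum principle.** If $L\phi$ vanishes outside $S$, then $\phi$ attains its maximum on $S$. Applied to a column of $G_S$, this gives $G_S(v,u)\le G_S(u,u)$.

**Visits.** The number $\pi_vG_S(v,u)$ is the expected number of visits to $v$ before a walk from $u$ hits $S$. It is a sum of nonnegative weights over the paths that avoid $S$. Hence every entry of $G_S$ is nonnegative, nonincreasing and supermodular in $S$.

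**Hitting distributions.** Column $u$ of $H_S=\mathbb I-LG_S$ is the distribution $h_u$ of the first node of $S$ reached from $u$. For nonempty $A\subseteq S$ we have $G_ALG_S=G_S$, and so

$$G_A=G_S+G_AH_S. \tag{1}$$

Taking diagonal entries and using $G_A(u,s)\le G_A(s,s)$ gives

$$R(u,A)\le R(u,S)+\sum_{s\in S}h_u(s)R(s,A). \tag{2}$$

### 3.2 The divergence and the spectral bound

If the entries of $x$ sum to zero, solve $L\phi=x$ and define

$$\|x\|^2=x^\top\phi=\phi^\top L\phi.$$

This is a Euclidean norm on zero-sum vectors. Taking $\phi=G_S\delta_u$ shows that

$$R(u,S)=\|\delta_u-h_u\|^2. \tag{3}$$

The norm has a direct meaning for PageRank. Suppose $C=\alpha C_0+(1-\alpha)r_0\mathbf 1^\top$, and write $p_r=(1-\alpha)(\mathbb I-\alpha C_0)^{-1}r$. Then

$$\|r-r'\|^2=\frac1{1-\alpha}\sum_v\frac{(r(v)-r'(v))\,(p_r(v)-p_{r'}(v))}{\pi_v}.$$

None of our constants depends on $\alpha$.

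Now allow the engine to offer any $(k-1)$-dimensional affine subspace $\mathcal A$ of $\{r:\mathbf 1^\top r=1\}$. The best cost it could reach is

$$T_k=\min_{\mathcal A}\sum_u b_u\operatorname{dist}(\delta_u,\mathcal A)^2=\sum_{i=k}^{N-1}\sigma_i. \tag{4}$$

Here $\sigma_1\ge\dots\ge\sigma_{N-1}>0$ are the principal variances of the points $\delta_u$, weighted by $b$, in the norm $\|\cdot\|$. Thus $T_k$ is decreasing and convex in $k$, with $T_N=0$. The teleports supported on a $k$-set lie in one such subspace, so (3) gives

$$F(S)\ge T_{|S|}. \tag{5}$$

### 3.3 Reduced networks

The matrix $L-LG_SL$ vanishes outside $S\times S$. Its block on $S$ is the Schur complement $L^S$, which is again a network. We give it the relevance vector $b^S=H_Sb$, which is positive on $S$. A superscript $S$ marks quantities computed in $(L^S,b^S)$.

For nonempty $A\subseteq S$, block inversion shows that $G^S_A$ is the restriction of $G_A$ to $S\times S$. In particular, $R(u,S-u)=1/L^S_{uu}$ for $u\in S$ when $|S|\ge2$. A zero-sum vector supported on $S$ has the same norm in $L^S$ as in $L$.

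## 4. OBJECTIVES THAT CANNOT BE RANKED

The existence of a good ranking depends on the choice of objective. Absorption time, for instance, is a natural measure of how central a set is [20], but it admits no good ranking.

**Proposition 1.** *Let $d=N-1\ge2$. For each objective below there is a reversible instance on which every ranking exceeds the optimum, at some cutoff, by at least the stated factor.*

*(a) For $\sum_u b_uR(u,S)^p$ with $p>1$, the factor is $d^{(p-1)/2}$.*

*(b) For the mean time to reach $S$ from the stationary distribution, the factor is $d$.*

*Proof.* Use a star with $d$ leaves. Every ranking either starts with a leaf or has the hub among its first $d$ nodes.

(a) Take unit conductances, leaf weights 1 and hub weight $w=d^{(p+1)/2}$. At cutoff 1, the hub costs $d$ and a leaf costs at least $w$. At cutoff $d$, the leaves cost $w/d^p$ and a set containing the hub costs 1.

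(b) Let the hub step to a uniform leaf. Let each leaf step to the hub with probability $1/d$ and otherwise stay put. The stationary distribution is uniform, so we may sum hitting times over all starting nodes.

At cutoff 1, the hub gives $d^2$. A leaf gives at least $d^3$, since reaching it from the hub takes $d^2$ steps on average. At cutoff $d$, the leaves give 1 and a set containing the hub gives $d$. □

A random ranking falls into one of the two cases with probability at least $1/2$. It therefore loses at least half of these factors in expectation.

## 5. A RANDOM RANKING

### 5.1 One cutoff

Let $B=\operatorname{diag}(b)$ and $\psi_0=\sqrt b$. The map $y\mapsto\sum_u\sqrt{b_u}\,y_u(\delta_u-b)$ has squared nonzero singular values $\sigma_i$. It kills $\psi_0$ and equals $B^{1/2}y$ on $\psi_0^\perp$.

Hence the quadratic form $\|B^{1/2}y\|^2$ on $\psi_0^\perp$ has orthonormal eigenvectors $\psi_1,\dots,\psi_{N-1}$ with eigenvalues $\sigma_1,\dots,\sigma_{N-1}$.

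Put $\Psi=[\psi_0,\dots,\psi_{k-1}]$, and let $\Psi_S$ consist of its rows in $S$. Then $\mu_k(S)=\det(\Psi_S)^2$ is a probability distribution on $k$-sets. It can be sampled in polynomial time [15].

**Proposition 2.** *If $S\sim\mu_k$, then $\mathbb EF(S)\le2T_k$. Moreover, $F(S)\le\frac52T_k$ with probability at least $1/3$.*

*Proof.* The case $k=N$ is trivial, so let $k<N$.

Let $x$ be a zero-sum vector supported on a set $A$ with $|A|\ge2$. Write $x=L^A\phi$, so that $x_u=\sum_vc^A_{uv}(\phi_u-\phi_v)$. By Cauchy–Schwarz,

$$x_u^2\le L^A_{uu}\sum_vc^A_{uv}(\phi_u-\phi_v)^2.$$

Dividing by $L^A_{uu}$ and summing over $u$ gives

$$\sum_{u\in A}x_u^2\,R(u,A-u)\le2\|x\|^2. \tag{6}$$

For each $(k+1)$-set $A$, define $y_A$ by $y_A^\top z=\det[\Psi,z]_A$. This vector is supported on $A$ and orthogonal to $\psi_0$. For $u\in A$ it satisfies $y_A(u)^2=\mu_k(A-u)$. By Cauchy–Binet,

$$\sum_A(y_A^\top z)^2=\det\big([\Psi,z]^\top[\Psi,z]\big)=z^\top(\mathbb I-\Psi\Psi^\top)z.$$

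Thus $\sum_Ay_Ay_A^\top=\sum_{i\ge k}\psi_i\psi_i^\top$. Applying (6) to $x=B^{1/2}y_A$ yields

$$2T_k=2\sum_A\|B^{1/2}y_A\|^2\ge\sum_A\sum_{u\in A}b_u\,\mu_k(A-u)R(u,A-u)=\mathbb EF(S).$$

The last claim is Markov's inequality applied to $F(S)-T_k$, which is nonnegative by (5). □

### 5.2 All cutoffs, in expectation

We use a theorem of Lyons [18, Theorem 6.2]: if $E\subseteq E'$ are subspaces of a finite-dimensional coordinate space, the determinantal measure of $E'$ stochastically dominates that of $E$. Equivalently, the two random sets can be coupled so that the first is contained in the second. Such a coupling is a feasible flow between the two families of sets.

**Theorem 1.** *Every network with positive relevance weights has a random ranking with $\mathbb EF(S_k)\le2T_k$ for all $k$. The constant 2 cannot be lowered.*

*For $K\le N$ and $0<\varepsilon<1$, a list with $\mathbb EF(S_k)\le(2+\varepsilon)T_k$ for all $k\le K$ can be sampled in expected time $\operatorname{poly}(N)+(K/\varepsilon)^{O(K)}$.*

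*Proof.* The subspaces defining $\mu_1,\dots,\mu_N$ are nested. Composing the couplings of consecutive measures gives a chain $S_1\subset\dots\subset S_N$ with $S_k\sim\mu_k$. Proposition 2 gives the bound.

For sharpness, take a complete graph with uniform weights. By (3), $R(u,\{s\})=\|\delta_u-\delta_s\|^2$. By symmetry, every singleton costs the mean squared distance between two independent nodes, which is $2T_1$.

For the algorithm we first sample a small pool of nodes, an idea taken from [7]. Let $\Psi$ have $K$ columns, and let $q_u$ be the squared length of row $u$ divided by $K$. Set $\eta=\varepsilon/8$ and $P=\lceil K^4/\eta^3\rceil$. Draw $P$ independent nodes from $q$, and form the $P\times K$ matrix $\Phi$ with rows $\Psi_u/\sqrt{Pq_u}$.

We have $\mathbb E\,\Phi^\top\Phi=\mathbb I$ and $\mathbb E\|\Phi^\top\Phi-\mathbb I\|_{\rm Frob}^2\le K^2/P$. So $\Phi^\top\Phi\succeq(1-\eta/K)\mathbb I$ with probability at least $1-\eta$. Repeat until this holds. Every leading principal minor of $\Phi^\top\Phi$ is then at least $1-\eta$.

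Now couple the determinantal measures of the spans of the first $1,2,\dots,K$ columns of $\Phi$. The flows take $P^{O(K)}$ time to compute. Two copies of one node are never selected together, because their rows are equal.

Fix a $k$-set $S$ of nodes. Sum the squared minors of the first $k$ columns of $\Phi$ over all row sets that represent $S$. Before conditioning, this sum has expectation

$$\frac{P(P-1)\cdots(P-k+1)}{P^k}\,\mu_k(S)\le\mu_k(S).$$

Conditioning on success and dividing by the Gram minor each cost a factor of at most $1/(1-\eta)$. So $\Pr(S_k=S)\le\mu_k(S)/(1-\eta)^2$, and $2/(1-\eta)^2\le2+\varepsilon$. □

Averaging over cutoffs shows that, for any given distribution of reading depths, some fixed ranking is within a factor 2 on average. That ranking may depend on the distribution, and it may be very poor at a particular cutoff. The next section removes both defects.

## 6. ONE RANKING FOR EVERY CUTOFF

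Define the *congestion* of a set by

$$\tau(S)=\max_v\,(G_Sb)(v).$$

This is the largest expected number of visits to a node, relative to $\pi$, by a walk that starts from $b$ and stops at $S$. It is nonincreasing in $S$. With each set we associate the line

$$\ell_S(k)=F(S)+(|S|-k)\,\tau(S),\qquad 1\le k\le|S|.$$

We show that $\ell_S$ controls the loss from restricting all later choices to $S$. We then show that congestion can be lowered cheaply.

### 6.1 Sets of low congestion can be shrunk

**Proposition 3.** *For nonempty $A\subseteq S$ and $1\le k\le n=|S|$:*

*(a) $F(A)\le F(S)+F^S(A)$;*

*(b) $\tau(A)\le\tau(S)+\tau^S(A)$;*

*(c) $T^S_k\le2T_k+2\ell_S(k)$.*

*Proof.* Part (a) follows by averaging (2) over $b$.

For (b), equation (1) gives $G_Ab=G_Sb+G_Ab^S$. The vector $LG_Ab^S$ vanishes outside $S$. So $G_Ab^S$ attains its maximum on $S$, where it equals $G^S_Ab^S$.

For (c), let $\mathcal A$ attain the minimum in (4). Let $\mathcal S$ be the affine hull of $\{\delta_s:s\in S\}$. Project $\mathcal A$ orthogonally onto $\mathcal S$, and enlarge the image if necessary to a $(k-1)$-dimensional affine subspace $\mathcal A'\subseteq\mathcal S$. For $r\in\mathcal S$,

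$$\operatorname{dist}(r,\mathcal A)^2\ge\operatorname{dist}(r,\mathcal A')^2=\sum_{i=1}^{n-k}(g_i^\top r)^2. \tag{7}$$

Here the functions $r\mapsto g_i^\top r$ are orthonormal coordinates normal to $\mathcal A'$ within $\mathcal S$. Their constant terms have been absorbed using $\mathbf 1^\top r=1$. Each $g_i$ is supported on $S$ and satisfies $g_i^\top x\le\|x\|$ for zero-sum $x$ supported on $S$.

Fix $g=g_i$ and put $\phi=H_S^\top g$, so that $\phi_u=g^\top h_u$. Then $\phi=g$ on $S$, and $\phi^\top L=g^\top(L-LG_SL)$. Hence $L^\top\phi$ vanishes outside $S$, and $\phi^\top L\phi=g^\top L^Sg$.

Taking $x=L^Sg$ gives $g^\top L^Sg\le\|x\|=(g^\top L^Sg)^{1/2}$. Therefore $\phi^\top L\phi\le1$.

Write $\phi^2$ for the entrywise square. For $v\notin S$,

$$-(L^\top\phi^2)(v)=\sum_uc_{uv}(\phi_u^2-\phi_v^2)=\sum_uc_{uv}(\phi_u-\phi_v)^2,$$

where the second equality uses $(L^\top\phi)(v)=0$.

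Let $z=G_Sb$. Then $b^S-b=-Lz$, and $z$ vanishes on $S$. Consequently

$$\sum_sb^S_s\,g(s)^2-\sum_ub_u\phi_u^2=\sum_{v\notin S}z_v\sum_uc_{uv}(\phi_u-\phi_v)^2\le2\tau(S).$$

Sum this over the $n-k$ vectors $g_i$ and use (7):

$$T^S_k\le\sum_sb^S_s\operatorname{dist}(\delta_s,\mathcal A')^2\le\sum_ub_u\operatorname{dist}(h_u,\mathcal A)^2+2(n-k)\tau(S).$$

Finally, (3) gives $\operatorname{dist}(h_u,\mathcal A)^2\le2\operatorname{dist}(\delta_u,\mathcal A)^2+2R(u,S)$, which proves (c). □

In the star of Section 2.3, the leaves have congestion $1/d$, so $\ell_S(1)=1$. The congestion term accounts for the failure of the projection step there.

### 6.2 Lowering congestion

**Proposition 4.** *Given a nonempty $S$ and $t>0$, one can find $S'\supseteq S$ with $\tau(S')\le t$ and $|S'\setminus S|\le16F(S)/t$, in deterministic polynomial time.*

The rounding step below derandomizes the roots of a random spanning forest. Avena and Gaudillière [1] showed that those roots are well spread in expectation. We need a bound at every node simultaneously, which the recursion provides.

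*Proof.* We use induction on the size of $U=V\setminus S$. The case $U=\emptyset$ is trivial.

*Leaks.* For $d\in[0,\infty]^U$, let $G(d)$ be the inverse of $L+\operatorname{diag}(d)$ on $\{u\in U:d_u<\infty\}$, padded with zeros. A leak can only kill the walk earlier, so $0\le G(d)\le G_S$ entrywise. Put $\theta=t/8$ and define

$$\Lambda(d)=\#\{u:d_u=\infty\}+\sum_{u:\,d_u<\infty}d_u\,G(d)_{uu}+\theta^{-2}\sum_vb_vR(v,S)\,(G(d)b)(v).$$

Start from $d_u=b_u/\theta$. On $U$ we have $(L_{UU}+\operatorname{diag}(d))\mathbf 1\ge b/\theta$, so $G(d)b\le\theta\mathbf 1$. Hence

$$\Lambda(d)\le2F(S)/\theta=16F(S)/t.$$

*Rounding.* Suppose $0<d_u<\infty$. Let $d^0$ and $d^\infty$ be obtained by replacing this coordinate with $0$ and $\infty$. The Sherman–Morrison formula gives

$$G(d)=(1-\beta)\,G(d^0)+\beta\,G(d^\infty),\qquad\beta=d_uG(d)_{uu}\in(0,1).$$

It follows that $\Lambda(d)=(1-\beta)\Lambda(d^0)+\beta\Lambda(d^\infty)$. We can therefore round the coordinates one at a time without increasing $\Lambda$. Let $Z$ be the set of coordinates rounded to $\infty$.

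*Recursion.* Put $z=G_{S\cup Z}b$ and $Q=\{v:z_v\le t/2\}$. Then $Q\supseteq S\cup Z$ and $F(Q)\le\sum_{v\notin Q}b_vR(v,S)$. The bound on $\Lambda$ gives

$$|Z|+\frac{32}{t}F(Q)\le\frac{16}{t}F(S). \tag{8}$$

In particular $F(Q)\le F(S)/2$, so $Q$ strictly contains $S$. By induction there is a set $Z'$ with $|Z'|\le32F(Q)/t$ and $\tau(Q\cup Z')\le t/2$.

Set $S'=S\cup Z\cup Z'$. The size bound follows from (8).

For the congestion, let $\zeta=G_{S'}b-G_{Q\cup Z'}b$. The vector $L\zeta$ vanishes outside $Q\cup Z'$. On $Q$ we have $\zeta\le z\le t/2$, and on $Z'$ we have $\zeta=0$. The maximum principle gives $\zeta\le t/2$ everywhere. Hence $\tau(S')\le t$.

The recursion has depth at most $N$. □

### 6.3 The ranking algorithm

Figure 1 fills the ranking from the bottom. Each round shrinks the current set $S$ far enough that $T_k$ exceeds $\ell_S(k)$ at all smaller cutoffs $k$. Errors from earlier rounds are then dominated by the lower bound, so they do not compound.

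```
input: network L, relevance b
S ← V
while n = |S| > 1 do
  1. m  ← min{ n−1, least k with T_k ≤ ℓ_S(k) }
     X  ← max{ T_m, ℓ_S(m) }
     k0 ← least k with T_k ≤ 2X;   j ← m − k0
  2. in the reduced network on S, sample k0-sets (Proposition 2)
     until one has reduced cost at most 20X
  3. in the same network, enlarge it by Proposition 4 with
     t = 321X/(j+1), and pad it to an m-set A ⊂ S
  4. starting from A, add the nodes of S∖A greedily, by largest
     decrease in F, and give them ranks m+1, …, n
  5. S ← A
give rank 1 to the remaining node
```

**Figure 1: Nested center selection.**

**Theorem 2.** *For every network with positive relevance weights, Figure 1 runs in expected polynomial time and always returns a ranking with*

$$F(S_k)\le7200\,T_k\le7200\min_{|S|=k}F(S)\qquad\text{for all }k=1,\dots,N.$$

*Proof.* We maintain the invariant

$$\ell_S(k)\le342\,T_k\qquad\text{for all }k<|S|. \tag{9}$$

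It holds initially because $\ell_V=0$. Consider one round.

*The round is well defined.* By (5), $T_n\le\ell_S(n)$, so $m$ exists. Since $T_m\le X$, we have $k_0\le m$. The choice of $m$ and the monotonicity of $T$ and $\ell_S$ give

$$\ell_S(k)<T_k\quad\text{and}\quad X\le T_k\qquad\text{for all }k<m. \tag{10}$$

If $k_0=m$, then $\ell_S(k_0)\le X$. Otherwise $\ell_S(k_0)<T_{k_0}\le2X$. In both cases Proposition 3(c) gives $T^S_{k_0}\le8X$. By Proposition 2, each trial in step 2 succeeds with probability at least $1/3$.

In step 3, Proposition 4 adds at most $320(j+1)/321$ nodes, hence at most $j$. So the $m$-set $A$ exists, and

$$F^S(A)\le20X,\qquad\tau^S(A)\le\frac{321X}{j+1}. \tag{11}$$

*The invariant is restored.* We claim that

$$\frac{(m-k)X}{j+1}\le T_k\qquad\text{for all }k<m. \tag{12}$$

If $m-k\le j+1$, this follows from (10). Otherwise $k<k_0-1$. In that case $T_{k_0-1}>2X$ and $T_m\le X$, so convexity gives

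$$\frac{T_k-T_m}{m-k}\ge\frac{T_{k_0-1}-T_m}{j+1}>\frac X{j+1}.$$

This proves (12). Combining Proposition 3(a,b) with (10)–(12), we get for $k<m$

$$\ell_A(k)\le\ell_S(k)+F^S(A)+(m-k)\tau^S(A)\le(1+20+321)\,T_k.$$

This is (9) for $A$.

*The cutoff $m$.* Since $F(S)\le\ell_S(m)\le X$, Proposition 3(a) and (11) give $F(A)\le21X$. Since $m<n$, the invariant for $S$ gives $X\le342\,T_m$. Hence $F(S_m)=F(A)\le7182\,T_m$.

*The cutoffs $m<k<n$.* These exist only when $m<n-1$. In that case $T_m\le\ell_S(m)$, so $X=\ell_S(m)$.

By supermodularity, the successive greedy decreases in step 4 are nonincreasing. So $F(S_k)$ is convex on $[m,n]$. It is at most the linear function $21\,\ell_S(k)$ at both endpoints, and therefore throughout the interval. By (9), $F(S_k)\le7182\,T_k$.

The rounds cover every $k<N$, and $F(V)=0$. There are fewer than $N$ rounds, each taking expected polynomial time. □

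### 6.4 Associative Gaussian models

Call a nondegenerate Gaussian vector *associative* if its precision matrix has nonpositive off-diagonal entries. The Laplacian smoothing models discussed in [9] are of this kind.

**Corollary 1.** *Let $\Sigma$ be the covariance of an associative Gaussian vector, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. The variables can be ordered so that, for every $k$, the total variance conditional on the first $k$ variables is at most $7200\sum_{i>k}\gamma_i$.*

Equivalently, one pivot order makes every stage of the Cholesky factorization of $\Sigma$ optimal in trace error, up to this constant, among approximations of the same rank.

*Proof.* Let $J=\Sigma^{-1}$. Since $J$ is an M-matrix, $\Sigma$ is entrywise nonnegative and $v=\Sigma\mathbf 1$ is positive. With $D=\operatorname{diag}(v)$, the matrix $DJD$ has row sums $v$. Join a new node $0$ to each $u$ with conductance $v_u$. This gives a symmetric network with $G_{\{0\}}=D^{-1}\Sigma D^{-1}$ on the original nodes.

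Use the unnormalized weights $b_u=v_u^2$, and let $b_0$ be large. Then $F(S\cup\{0\})$ is the total variance conditional on $S$.

The vectors $\sqrt{b_u}\,(\delta_u-\delta_0)$ have Gram matrix $\Sigma$. Using subspaces through $\delta_0$ in (4) gives $T_{k+1}\le\sum_{i>k}\gamma_i$, whatever $b_0$ is.

For $u\ne0$ we have $F(\{u\})\ge b_0\|\delta_0-\delta_u\|^2$. So for large $b_0$, the ranking of Theorem 2 must start with node $0$. Delete that node from the ranking. □

## 7. THE WORST-SERVED INTENT

Now let $R_{\max}(S)=\max_uR(u,S)$. For $|A|\ge2$, define the separation

$$\operatorname{sep}(A)=\min_{a\in A}R(a,A-a).$$

In a metric space, a well-separated set gives a lower bound by the pigeonhole principle. Here a node can be served by many centers jointly, so we use a rank argument.

**Proposition 5.** *If $1\le|O|<|A|$, then $R_{\max}(O)\ge\operatorname{sep}(A)/2$.*

*Proof.* Let $\Gamma$ be the $A\times A$ block of $H_AH_O$. Its columns are probability vectors, and its rank is at most $|O|$. So it is singular and cannot be strictly diagonally dominant. Hence $\Gamma(a,a)\le1/2$ for some $a\in A$.

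Put $A'=A-a$ and start a walk at $a$. Consider a visit to $a$ that occurs before the walk hits $A'$. It occurs either before the walk hits $O$, or between that hit and the next hit of $A'$. Therefore

$$R(a,A')\le R(a,O)+(G_{A'}H_O)(a,a).$$

By (1), row $a$ of $G_{A'}$ equals $R(a,A')$ times row $a$ of $H_A$. So the last term is $R(a,A')\,\Gamma(a,a)$. It follows that $R(a,O)\ge R(a,A')/2$. □

We combine this bound with doubling, as in [6], and with local improvement of a determinant, as in [14].

**Theorem 3.** *For every network and $0<\varepsilon<1$, one can find a ranking with*

$$R_{\max}(S_k)\le(8+\varepsilon)\min_{|S|=k}R_{\max}(S)\qquad\text{for all }k,$$

*in deterministic time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/8$ and $A_0=V$. While $|A_{i-1}|\ge2$, put $\rho_i=2\operatorname{sep}(A_{i-1})$. Start from $A=A_{i-1}$ and apply the following moves until neither is available.

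- Delete $a\in A$ if $|A|\ge2$ and $R(a,A-a)<\rho_i$.
- Add $u\in A_{i-1}$ if $R(u,A)>(1+\eta)\rho_i$.

Call the result $A_i$.

*Running time.* Let $\Pi(A)=\rho_i^{-|A|}\det L_{V\setminus A,V\setminus A}$, where the empty determinant is 1. By Cramer's rule, $\Pi(A+u)/\Pi(A)=R(u,A)/\rho_i$. So deletions increase $\Pi$, and each addition multiplies it by more than $1+\eta$.

For nonempty $A\subset A_{i-1}$ and $u\in A_{i-1}\setminus A$, we have $R(u,A)\ge\rho_i/2$. Hence $\Pi(A)\le2^N\Pi(A_{i-1})$ throughout. There are thus $O(N/\eta)$ additions, and at most $N$ more deletions than additions.

At termination, either $|A_i|=1$ or $\operatorname{sep}(A_i)\ge\rho_i$. So $A_i$ is a proper subset of $A_{i-1}$, and there are fewer than $N$ rounds. Also $\rho_{i+1}\ge2\rho_i$ whenever another round follows.

*Quality.* By (2), $R_{\max}(A_i)\le R_{\max}(A_{i-1})+(1+\eta)\rho_i$. Summing the geometric series gives $R_{\max}(A_i)\le2(1+\eta)\rho_i$.

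Take any ranking that has every $A_i$ as a prefix. If $|A_i|\le k<|A_{i-1}|$, then $R_{\max}(S_k)\le2(1+\eta)\rho_i$. By Proposition 5 applied to $A_{i-1}$, every $k$-set has $R_{\max}\ge\rho_i/4$. The ratio is at most $8(1+\eta)=8+\varepsilon$. □

## 8. CONCLUSION

When diversity is measured by average resistance to the displayed items, an engine loses only a constant factor by not knowing how far the user will read. This holds for every finite irreducible walk, including asymmetric ones. The same is true for maximum resistance. It fails for absorption time and for weighted averages of higher powers of resistance.

Several questions remain. The best constant for a fixed ranking against $T_k$ lies between 2 and 7200. We do not know how to sample the factor-2 ranking in time polynomial in the list length. Our algorithms also use dense linear algebra, and we have not evaluated them on retrieval data.
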